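\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\cc}{\mathsf c}

\begin{document}

\title{A Mobility Edge in Multi-Space Euclidean Random Matrices\\ with Individual Propensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sum of $L$ Euclidean random matrices describing $N$ place cells, when each cell has its own propensity to form place fields, common to all spaces. The propensities have an exponential tail, the uniform mode is removed, and $L$ lies between a multiple and a power of $N$. Our results concern the eigenvalues of rank $j\le L^{1-\epsilon}$ that stay away from zero. We prove that the $j$-th eigenvector occupies $L^{o(1)}(1+j^2/L)$ cells, selected by a resonance in propensity. We also determine the local level statistics in this range, wherever the level density diverges. They are Poisson, critical Rosenzweig--Porter or GOE, according to whether one explicit parameter vanishes, converges or diverges. For $L$ proportional to $N$ the three regimes coexist in one spectrum, and the transition takes place at a rank of order $\sqrt N/\log N$.
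\end{abstract}
\maketitle

\section{Introduction}

The entries of a Euclidean Random Matrix (ERM) are a function of the distances between random points \cite{mpz}. Whether the eigenmodes of such a matrix are extended or localized is a recurring question in its applications \cite{gs}. Battista and Monasson \cite{bm} introduced Multispace-ERM (MERM), obtained by adding $L$ independent ERM of size $N$, and computed their density of eigenvalues at fixed $\alpha=L/N$ by free-probability and replica arguments. These matrices describe the correlations between $N$ hippocampal place cells across $L$ environments \cite{prl}.

The spaces are not independent in the hippocampus. Each cell has a propensity to form place fields, which it keeps from one environment to another. Recorded numbers of fields are well described by Poisson variables whose means are gamma distributed across cells \cite{rich,lee}. Ref.~\cite{bm} ends by asking what this dependence does to the eigenvalues and eigenvectors. We show that it produces an Anderson transition, with a phase of fractal eigenvectors.

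Let $\Gamma$ be a continuous even function on the unit $D$-dimensional torus, with Fourier coefficients
\begin{equation}
\hat\Gamma({\bf k})\ge0,\qquad \hat\Gamma({\bf 0})=0,\qquad \sum_{\bf k}\hat\Gamma({\bf k})=1,\qquad \tau:=\sum_{\bf k}\hat\Gamma({\bf k})^2 .
\end{equation}
The overlap of two place fields is an example, once its mean is subtracted and its scale fixed. The propensities $c_1,\dots,c_N$ are independent, with mean $\bar c$, tail $\bar F$ and density $p$. We assume that $p$ is positive and $C^1$ on $(0,\infty)$, and that $p'/p$ has a finite negative limit at infinity. All gamma laws qualify. Given the propensities, cell $i$ receives in space $\ell$ a Poisson process of field centers ${\bf r}^\ell_{i,m}$ of intensity $c_i$, independently over $i$ and $\ell$. The MERM is
\begin{equation}
M_{ij}=\frac1L\sum_{\ell=1}^L\sum_{m,m'}\Gamma\big({\bf r}^\ell_{i,m}-{\bf r}^\ell_{j,m'}\big),
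\end{equation}
with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenvectors $v_1,v_2,\dots$

Fix an arbitrarily small $\kappa\in(0,1/4)$, and let $N\to\infty$ with $\kappa N\le L\le N^{1/\kappa}$. We call an energy $E$ \emph{admissible} if
\begin{equation}
E\ge\kappa,\qquad N\bar F(E)\le L^{1-\kappa}.
\end{equation}
We shall see that, with probability tending to one, every $\lambda_j\ge\kappa$ with $j\le L^{1-2\kappa}$ is admissible.

\begin{theorem}\label{t1}
Let $\epsilon>0$ and $\Delta_j=j/L+L^{-1/2}$. With probability tending to one, for every admissible $\lambda_j$ there is $\hat c_j=\lambda_j+O(1)$ such that, uniformly in $j$,
\begin{equation}\label{lor}
v_j(i)^2\le\frac{L^{\epsilon-1}}{(c_i-\hat c_j)^2+\Delta_j^2}\quad\text{for all }i,\qquad
\sum_{i:\,|c_i-\hat c_j|>L^\epsilon\Delta_j}v_j(i)^2=o(1).
\end{equation}
The participation number $1/\sum_iv_j(i)^4$ is within a factor $L^{2\epsilon}$ of $1+j^2/L$. For any given $j_0\le L^{1/2-\epsilon}$, all but $o(j_0)$ of these eigenvectors with $j\le j_0$ carry a weight $1-o(1)$ on a single cell.
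\end{theorem}

The level statistics locate the transition with no loss of $L^\epsilon$. Let $(x_a)$ be a Poisson process of unit intensity on $\mathbb R$. Let $W$ be an independent symmetric Gaussian array, with independent centered entries of variance $1$ above the diagonal and $2$ on it. The Rosenzweig--Porter matrix \cite{rp} of coupling $g$ is
\begin{equation}
\mathsf R_{g,n}=\big(x_a\delta_{ab}+\sqrt g\,W_{ab}\big)_{|x_a|,|x_b|\le n}.
\end{equation}
Point processes carry the vague topology, and $\mathrm{Sine}_1$ is the bulk limit of the GOE, with unit intensity.

\begin{proposition}\label{p1}
As $n\to\infty$, the spectrum of $\mathsf R_{g,n}$ converges in probability to a point process $\RP_g$. Its law is continuous in $g\in[0,\infty]$ if we set $\RP_\infty=\mathrm{Sine}_1$. The process $\RP_0$ is Poisson.
\end{proposition}

\begin{theorem}\label{t2}
Let $E=E_N$ be deterministic and admissible, and define
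\begin{equation}\label{nug}
\nu(E)=N\,p\Big(E-\frac{\tau\bar c}{\alpha}\Big),\qquad g(E)=\frac{\tau\,E^2\,\nu(E)^2}{L}.
\end{equation}
If $\nu(E)\to\infty$ and $g(E)\to g\in[0,\infty]$, then $\{\nu(E)(\lambda_j-E)\}_j$ converges in law to $\RP_g$.
\end{theorem}

Thus $\nu$ is the level density, and $g$ compares the variance $\tau E^2/L$ of the coupling between two resonant cells with the squared level spacing.

The closest earlier results concern the Rosenzweig--Porter model itself. Its fractal phase was predicted in \cite{kravtsov,fvb} and proved in \cite{sw,benigni}, and the Lorentzian shape in (\ref{lor}) comes from these works. For real entries, Poisson and GOE statistics were proved at a polynomial distance from the threshold \cite{sw2,lsy}. For complex entries the crossover was computed in \cite{ks}. A MERM has no Gaussian component, and its entries are correlated.

For covariance matrices with random variances, the macroscopic density \cite{elk} and the extreme eigenvalues \cite{klp,dxyz} have been studied. Perturbation theory for principal components \cite{jw} addresses the localized side, where the square of the rank is small compared with the sample size. Local laws for dependent coordinates \cite{fmpw,mm} assume a common, bounded covariance, which excludes our setting. We know of no earlier description of the whole passage from Poisson to GOE statistics along the spectrum of a MERM or of a sample covariance matrix.

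For GOE statistics we follow the usual strategy of finding a small Gaussian component, to which \cite{lsy} applies. We extract this component from the matrix itself: a group of slightly detuned cells acts on the nearby levels as an independent GOE matrix.

In Section~\ref{s2} we eliminate the cells whose propensity is far from $E$. Eigenvectors are studied in Section~\ref{s3}. Section~\ref{s4} constructs the critical process, and Section~\ref{s5} proves Theorem~\ref{t2}. Examples and variants are given in Section~\ref{s6}, and open questions in Section~\ref{s7}.

\section{Spectrum of MERM: reduction to the resonant cells}\label{s2}

\subsection{Notation and concentration estimates}

Constants $C$ depend on $\Gamma,p,\kappa$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. An event is \emph{overwhelming} if its complement has probability smaller than every negative power of $L$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^\epsilon Y$ is overwhelming for every $\epsilon>0$. The matrices and resolvents below are Lipschitz in the energy parameters with polynomial constants. A union bound on a grid therefore makes such estimates uniform in these parameters.

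On $[\kappa/4,\infty)$ the function $\log p$ is Lipschitz and $p\asymp\bar F$. If $E$ is admissible, then either $\alpha\ge L^{\kappa/2}$, or $\bar F(E)\le L^{-\kappa/2}$ and so $E\ge C^{-1}\log L$. Hence
\begin{equation}\label{facts}
\alpha E\ge C^{-1}\log L,\qquad \nu:=\nu(E)\asymp N\bar F(E),\qquad N\bar F(\theta E)\le L^{1-2\sigma},
\end{equation}
for every fixed $\theta>0$ and some $\sigma=\sigma(\theta)>0$. By Bernstein's inequality, with overwhelming probability,
\begin{equation}\label{count}
\max_ic_i\le\log^2L,\qquad\sum_i(c_i+c_i^2)\le CN,\qquad \#\{i:c_i\in U\}=n_U+O_\prec(1+\sqrt{n_U})
\end{equation}
for all intervals $U$, where $n_U=N\int_Up$. Except when we use their law, we condition on propensities obeying (\ref{count}). Put $\cc=\diag(c_i)$.

Let $\varphi({\bf r})$ be the unit vector with components $\hat\Gamma({\bf k})^{1/2}(\cos2\pi{\bf k}\cdot{\bf r}+\sin2\pi{\bf k}\cdot{\bf r})$. Then $\varphi({\bf r})^T\varphi({\bf r}')=\Gamma({\bf r}-{\bf r}')$. Define $f_i^\ell=\sum_m\varphi({\bf r}^\ell_{i,m})$ and $y_i=L^{-1/2}(f_i^1,\dots,f_i^L)$. The $y_i$ are independent and centered. If $Y$ has rows $y_i$, then
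\begin{equation}
M=YY^T,\qquad \EE\,y_iy_i^T=\frac{c_i}L\,T,\qquad\|T\|\le1,\quad\Tr T=L,\quad\Tr T^2=\tau L,
\end{equation}
where $T$ consists of $L$ copies of $\diag\hat\Gamma({\bf k})$. For an operator $F$ we set $u_F=L^{-1}\Tr TF$.

\begin{lemma}\label{l1}
We have $\|M\|\le6\log^2L$ with overwhelming probability. For deterministic $F$ of finite rank,
\begin{equation}\label{hw}
y_i^TFy_j=\delta_{ij}c_iu_F+O_\prec(\|F\|_2/L).
\end{equation}
For deterministic bounded symmetric $F$ and deterministic diagonal $\Omega$,
\begin{equation}\label{op}
\|\Omega(YFY^T-u_F\cc)\Omega\|\prec L^{-1/2}\|F\|\,\|\Omega\|\,\|\Omega\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
We may condition on all numbers of fields being at most $\log^3L$. This preserves independence and centering, and changes covariances by less than any power of $L$. Then $y_i$ is made of independent blocks of norm $\prec L^{-1/2}$. By Talagrand's inequality \cite{tal}, convex $1$-Lipschitz functions of $(y_i,y_j)$ have subgaussian fluctuations on that scale. This property implies the Hanson--Wright inequality \cite{adam}, which gives (\ref{hw}). In particular $\|B^Ty_i\|\prec L^{-1/2}\|B\|_2$ for deterministic $B$.

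We use the matrix Chernoff bound \cite{tropp}. Consider a sum of independent positive semidefinite matrices of size at most $N$ and norm at most $R$, whose mean has norm at most $\mu$. Its norm exceeds $t\ge e\mu$ with probability at most $N(e\mu/t)^{t/R}$. By Hoeffding's inequality, the contribution of each space to $M$ has trace at most $C/\alpha$ with overwhelming probability. Since $\EE M=\cc$, the restriction $M_\mu$ of $M$ to the cells with $c_i\le\mu$ obeys
\begin{equation}\label{chern}
\mathbb P(\|M_\mu\|\ge t)\le N(e\mu/t)^{\alpha t/C},
\end{equation}
up to a superpolynomially small term. Taking $\mu=\log^2L$ proves the first claim.

For the diagonal part of (\ref{op}) we may take $F\ge0$. Then $\|F^{1/2}y_i\|$ is a convex function of size $\prec\|F\|^{1/2}$, with fluctuations $\prec(\|F\|/L)^{1/2}$, which suffices.

For the off-diagonal part, halve the index set repeatedly. This writes it as a sum of $O(\log N)$ block-diagonal matrices, whose blocks are built from matrices $\Omega_1Y_1B$. Here $B=FY_2^T\Omega_2$, and the subscripts refer to disjoint sets of cells. Condition on $Y_2$ and apply the Chernoff bound to $\sum_a\Omega_{aa}^2B^Ty_ay_a^TB$:
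\[
\|\Omega_1Y_1B\|^2\prec L^{-1}\big(\|\Omega\|_2^2\|B\|^2+\|\Omega\|^2\|B\|_2^2\big).
\]
As $\|Y\|\prec1$, this gives (\ref{op}).
\end{proof}

\subsection{Elimination of the non-resonant cells}

Fix an admissible $E\le\log^3L$. For a large constant $C_0$, put
\begin{equation}
A=\frac\kappa4+\frac{C_0}\alpha,\qquad I=\{i:|c_i-E|\le A\},\qquad S=\sum_{i\notin I}y_iy_i^T,\qquad Q(x)=x(x-S)^{-1}.
\end{equation}
By (\ref{facts}) and (\ref{count}), $A\le E/2$ and $|I|\prec\nu+1\prec L^{1-\kappa}$. The Schur complement of $M-x$ on $I$ is $H(x)-x$, where
\begin{equation}
H(x)=Y_IQ(x)Y_I^T .
\end{equation}
The operator $Q$ is independent of $Y_I$. We abbreviate $u=u_Q$ and $\tau_Q=u_{QTQ}$.

\begin{lemma}\label{l2}
The following holds with probability at least $1-L^{-3}$ over the rows outside $I$. The matrix $M_{I^cI^c}$ has no eigenvalue within $A/2$ of $E$, and exactly $\#\{c_i>E+A\}$ eigenvalues above $E$. For some $\sigma>0$ and all $|x-E|\le A/4$,
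\begin{equation}\label{qb}
\|Q\|+\|Q'\|\prec1,\qquad|u-1|\le\frac C{\alpha E}+L^{-\sigma},\qquad|u_{Q'}|\le\frac C{\alpha E^2}+L^{-\sigma},\qquad\tau_Q=\tau+o(1),
\end{equation}
with $C$ independent of $C_0$. Moreover, at $x=E$ we have $E/u=E-\tau\bar c/\alpha+o(1)$ in probability.
\end{lemma}

\begin{proof}
By (\ref{facts}) and (\ref{chern}), a small fixed $\theta$ gives $\|M_{\theta E}\|\le E/2$ with probability at least $1-L^{-4}$. The other cells number $n_0\prec L^{1-2\sigma}$.

Take $x=E\pm A/2$, and eliminate from $M_{I^cI^c}-x$ the cells with $c_i\le\theta E$. Their block is negative definite. Let $S_0$ be the sum of their $y_iy_i^T$, and $Q_0=x(x-S_0)^{-1}$. Then $0\le Q_0-1\le4S_0/E$. Since $\Tr S_0\le\Tr M\le CN$, we get $0\le u_{Q_0}-1\le C/(\alpha E)$.

By (\ref{op}), the Schur complement equals $\diag(u_{Q_0}c_i-x)+O_\prec(L^{-\sigma})$ in norm. If $C_0$ is large, these diagonal entries have modulus at least $A/4$ and the sign of $c_i-E$. Inertia is additive under Schur complementation. The number of eigenvalues above $x$ is therefore $\#\{c_i>E+A\}$ for both values of $x$. This proves the gap and the norm bounds.

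At most $n_0$ eigenvalues of $S$ exceed $E/2$. Treating them separately gives
\[
\|Q-1\|_1+\|Q-1\|_2^2\le\frac{CN}E+O_\prec(n_0),\qquad\|Q'\|_1\le\frac{CN}{E^2}+O_\prec(n_0).
\]
These imply (\ref{qb}), because $\tau_Q=L^{-1}\|T^{1/2}QT^{1/2}\|_2^2$. At $x=E$ we have likewise $\|Q-1-S/E\|_1\le2\Tr S^2/E^2+O_\prec(n_0)$, and $\EE\Tr S^2\le\EE\Tr M^2\le CN$. Thus, in probability,
\[
E(u-1)=L^{-1}\sum_{i\notin I}y_i^TTy_i+o(1)=\tau\bar c/\alpha+o(1).\qedhere
\]
\end{proof}

We condition on this event, and take $C_0$ large enough that $|x/u-E|\le A/2$ for $|x-E|\le A/4$. Two consequences will be used.

First, by interlacing, the number of eigenvalues of $M$ above such an $x$ lies between $\#\{c_i>E+A\}$ and $\#\{c_i\ge E-A\}$. Hence
\begin{equation}\label{rank}
|\lambda_j-E|\le A/4\quad\Longrightarrow\quad j\le C\nu+O_\prec(1),\quad\nu\le Cj+O_\prec(1).
\end{equation}
The same count at the lowest admissible energy justifies the remark preceding Theorem~\ref{t1}.

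Second, (\ref{op}) and (\ref{qb}) give
\begin{equation}\label{vel}
\|H'(x)\|=o(1)\qquad\text{for }|x-E|\le A/4 .
\end{equation}
If $Mv=xv$ and $\|v\|=1$, then $H(x)v_I=xv_I$ and $\|v_{I^c}\|^2=-v_I^TH'(x)v_I=o(1)$.

\section{Eigenvectors of MERM}\label{s3}

\subsection{Resolvent of the resonant cells}

Let $x,x'$ be within $A/4$ of $E$, let $Q=Q(x')$, and put
\[
z=x+\mathrm i\eta,\qquad G=(H(x')-z)^{-1},\qquad\mathcal N=\im\Tr G,\qquad\gamma=\eta+\mathcal N/L,\qquad\Delta=(\nu+\sqrt L)/L .
\]

\begin{lemma}\label{l3}
Fix a small $\epsilon>0$. With overwhelming probability, uniformly for $L^{\epsilon-1}/\Delta\le\eta\le L^{-\kappa/3}$,
\begin{equation}\label{boot}
\gamma\ge\Delta/C,\qquad\|G\|_1\le CL^{1-\kappa/3}\log L,
\end{equation}
and there is $\hat c=x/u+o(1)$ such that
\begin{equation}\label{ll}
\mathcal N\prec\nu+\sqrt L,\qquad\im G_{aa}\prec\frac{\gamma}{(c_a-\hat c)^2+\gamma^2}\quad(a\in I).
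\end{equation}
If $\nu\ge\sqrt L$, then $\mathcal N=(1+o(1))\,\pi Np(x/u)$. All this remains true if a prescribed set of $o(\nu^2/L)$ cells is removed from $I$.
\end{lemma}

\begin{proof}
Let $V=Y_IQTQY_I^T$. By (\ref{op}),
\begin{equation}\label{gram}
V=\tau_Q\cc_I+O_\prec(L^{-\kappa/2}),\qquad H(x')=u\,\cc_I+O_\prec(L^{-\kappa/2})
\end{equation}
in norm. Therefore $m=L^{-1}\Tr VG$ satisfies $\im m\asymp E\mathcal N/L$.

Schur's formula reads $1/G_{aa}=y_a^TQy_a-z-h_a^TG^{(a)}h_a$. Here $G^{(a)}$ is the resolvent without cell $a$, and $h_a=Y_{I\setminus a}Qy_a$. The difference $G-G^{(a)}$ has rank one and norm at most $2/\eta$, and $\|G\|_2^2=\mathcal N/\eta$. Lemma~\ref{l1} thus gives
\begin{equation}\label{schur}
\frac1{G_{aa}}=c_a(u-m)-z+O_\prec\Big(\frac1{\sqrt L}+\frac1L\sqrt{\frac{\mathcal N}\eta}+\frac1{L\eta}\Big).
\end{equation}

Suppose that (\ref{boot}) holds at a given $\eta$. Then $m\prec L^{-\kappa/3}$ and $L\eta\gamma\ge L^\epsilon/C$, so the error in (\ref{schur}) is $O_\prec(L^{-\epsilon/2}\gamma)$. The widths $w_a=\eta+c_a\im m$ satisfy $\gamma/C\le w_a\prec\gamma$. With $\tilde u=u-\operatorname{Re}m$ and $\hat c=x/\tilde u$, we obtain
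\begin{equation}\label{bw}
\im G_{aa}=(1+o(1))\,\frac{w_a}{\tilde u^2(c_a-\hat c)^2+w_a^2}.
\end{equation}
Summing with the help of (\ref{count}) gives $\mathcal N\prec\nu+1/\gamma$, hence (\ref{ll}).

Now let $\nu\ge\sqrt L$. The widths tend to zero and exceed $L^\epsilon/(2\nu)$. They are comparable throughout $I$, and asymptotically equal for $c_a=\hat c+o(1)$. By (\ref{count}) the sum of (\ref{bw}) is a Riemann sum, equal to $(1+o(1))\pi Np(\hat c)$. Removing $o(\nu^2/L)$ cells changes it by $o(\nu^2/(L\gamma))=o(\nu)$.

It remains to establish (\ref{boot}), which we do by successively halving $\eta$. For $\eta\ge L^{-\kappa/3}$ we have $\gamma\ge\Delta$ and $\mathcal N\le\|G\|_1\le|I|/\eta\le L^{1-\kappa/3}$. In general
\[
\tfrac12\le\frac{\mathcal N(\eta)}{\mathcal N(2\eta)}\le2,\qquad\|G\|_1\le C\sum_{k\ge0:\ 2^k\eta\le1}\mathcal N(2^k\eta)+C|I| .
\]
So the bound $\mathcal N\le L^{1-\kappa/3}$ at scales at least $2\eta$ gives the second part of (\ref{boot}) at scale $\eta$. The first part follows from $\gamma\ge\eta$ if $\nu\le\sqrt L$ or $2\eta\ge L^{-\kappa/3}$, and from $\mathcal N(2\eta)\asymp\nu$ otherwise. The preceding paragraphs then restore both bounds on $\mathcal N$ at scale $\eta$, with no loss in the constants.
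\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Cover the admissible energies up to $\log^3L$ by a grid of mesh $\kappa/16$. Let $\lambda_j$ be within $A/4$ of the grid point $E$. By (\ref{rank}), $\Delta\asymp\Delta_j$. Apply Lemma~\ref{l3} with $x=x'=\lambda_j$ and $\eta=L^{\epsilon/4-1}/\Delta$. Then $\eta\gamma\prec L^{\epsilon/2-1}$. Since $v_j(a)^2\le\eta\im G_{aa}$, the first bound in (\ref{lor}) follows for $a\in I$.

For $i\notin I$, apply Lemmas~\ref{l2} and \ref{l3} to the system without cell $i$; their proofs are unchanged. Then border its matrix $H$ with cell $i$. This gives the Schur complement of the full system on $I\cup\{i\}$. Its resolvent satisfies $1/G^+_{ii}=c_iu-z+o(1)$, which is bounded away from zero. By (\ref{hw}),
\[
v_j(i)^2\le\eta\im G^+_{ii}=\eta\,|G^+_{ii}|^2\big(\eta+h_i^T(\im G)h_i\big)\prec L^{\epsilon/2-1}.
\]
This suffices, as $|c_i-\hat c_j|\prec1$. The failure probabilities $L^{-3}$ are summable over $i$ and the grid.

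The weight outside $I$ is $o(1)$ by (\ref{vel}). By (\ref{count}), the weight in $I$ at distance more than $L^\epsilon\Delta_j$ from $\hat c_j$ is
\[
\prec L^{\epsilon/2-1}\Big(\frac\nu{L^\epsilon\Delta}+\frac1{L^{2\epsilon}\Delta^2}\Big)\le2L^{-\epsilon/2}.
\]
This completes (\ref{lor}). The participation number is at least $\|v_j\|_\infty^{-2}\ge L^{1-\epsilon}\Delta_j^2$. By Cauchy--Schwarz it is at most twice the number of cells within $L^\epsilon\Delta_j$ of $\hat c_j$, which is $\prec L^\epsilon(1+j^2/L)$.

For the last assertion use (\ref{lor}) with $\epsilon/2$. For $j\le j_0$, each eigenvector has weight $1-o(1)$ in a window of width $O(L^{(\epsilon-1)/2})$. These windows lie in a region where $Np$ and $N\bar F$ are $\prec j_0$. The expected number of cells in this region with a neighbor that close is $\prec j_0^2L^{(\epsilon-1)/2}\le j_0L^{-\epsilon/2}$. By orthonormality, only $o(j_0)$ eigenvectors can put half of their weight on such cells. The window of any other eigenvector contains a single cell. \qed

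\section{Level statistics: the critical process}\label{s4}

\subsection{Removal of distant levels}

In this section $K$ is a large parameter, and $\prec$ refers to powers of $K$. Let $n_B(z)$ be the number of eigenvalues of $B$ below $z$. For symmetric matrices, possibly of different sizes, write $B\approx B'$ if there is an integer $k$ with
\[
n_{B'}(z-CK^{-1/2})\le n_B(z)+k\le n_{B'}(z+CK^{-1/2})\qquad\text{for }|z|\le K/C .
\]
Eigenvalues in a growing window can then be matched with displacements $O(K^{-1/2})$. If this holds with probability tending to one, the two spectra have the same limits in law. By monotonicity it is enough to check it on a grid of mesh $1/K$.

Let $\Lambda=\diag(x_a)$ be deterministic, of size at most $K^C$, with $\#\{|x_a|\le t\}\prec t$ for $t\ge1$. Put $\Omega=(|\Lambda|+K^2)^{-1/2}$, so that $\|\Omega\|\le K^{-1}$ and $\|\Omega\|_2\prec1$.

\begin{lemma}\label{l4}
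Let $Z$ be symmetric, with $\|\Omega Z\Omega\|\prec K^{-1/2}$.

(a) Let $R$ be symmetric with $\|\Omega R\Omega\|\prec K^{-3}$; this holds if all its entries are $\prec K^{-3}$. Adding $R$ moves the eigenvalues of $\Lambda+Z$ in $[-K^2/2,K^2/2]$ by $O_\prec(K^{-1})$.

(b) Let $n_1\ge K^8$, $P=\{a:|x_a|\le n_1\}$ and $J=P^c$. Suppose that $Z_{Ja}=\Xi\,\xi_a$ for $a\in P$, where the family $(\xi_a)$ is independent of $(\Xi,Z_{JJ})$. Suppose also that
\begin{equation}\label{hyp}
\|\Omega_J\Xi\|_2^2\prec K,\qquad\|\Omega_J\Xi\|^2\prec K^{-7},\qquad\xi_a^TF\xi_b=\delta_{ab}\Tr\Theta F+O_\prec(\|F\|_2+K^{-4}\|F\|_1)
\end{equation}
for deterministic $F$, with a fixed operator $\Theta$ of norm $\prec1$. Then, with overwhelming probability,
\[
\Lambda+Z\approx\Lambda_P+Z_{PP}-s,\qquad\text{where}\quad s=\Tr\Theta\,\Xi^T(\Lambda_J+Z_{JJ})^{-1}\Xi\prec K .
\]
\end{lemma}

\begin{proof}
(a) Let $v$ be a unit eigenvector of $\Lambda+Z+tR$, $0\le t\le1$, with eigenvalue $|\mu|\le K^2$. Then
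\[
\|\Omega^{-1}v\|^2=K^2+v^T\sgn(\Lambda)(\mu-Z-tR)v\le2K^2+\tfrac12\|\Omega^{-1}v\|^2 .
\]
Hence $|d\mu/dt|=|v^TRv|\le4K^2\|\Omega R\Omega\|$. The entrywise criterion follows from $\|\Omega R\Omega\|_2\le\|\Omega\|_2^2\max|R_{ab}|$.

(b) For $|z|\le K$ we have $\Omega_J(\Lambda_J+Z_{JJ}-z)\Omega_J=\sgn\Lambda_J+o(1)$. The inertia of the $J$ block thus does not depend on $z$, and its inverse is $\Omega_JB(z)\Omega_J$ with $\|B(z)\|\le2$. Put $F(z)=\Xi^T\Omega_JB(z)\Omega_J\Xi$. By (\ref{hyp}),
\[
\|F(z)\|_1\prec K,\qquad\|F(z)\|_2\prec K^{-3},\qquad\|F(z)-F(0)\|_1\prec K^{-6}.
\]
The Schur complement of $\Lambda+Z-z$ on $P$ is therefore $\Lambda_P+Z_{PP}-s-z$, up to a matrix with entries $\prec K^{-3}$. Additivity of inertia and part (a) conclude.
\end{proof}

\subsection{Case of Gaussian couplings}

We use the following theorem of Landon, Sosoe and Yau \cite[Theorem 2.2]{lsy}. Let $V_0$ be a deterministic diagonal $n\times n$ matrix of polynomially bounded norm. Assume that its normalized Stieltjes transform obeys $C^{-1}\le\im m_0(x+\mathrm i\eta)\le C$ for $|x|\le\eta_2$ and $\eta_1\le\eta\le10$. Assume also, for some $\epsilon>0$, that
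\[
\eta_1\ge n^{\epsilon-1},\qquad\eta_2\le n^{-\epsilon},\qquad n^\epsilon\eta_1\le t\le n^{-\epsilon}\eta_2^2 .
\]
Let $\rho_t$ be the density of the free convolution of the spectral measure of $V_0$ with the semicircle law of variance $t$. Then the correlation functions of $V_0+\sqrt{t/n}\,W$ at the origin, rescaled by $n\rho_t(0)$, converge to those of $\mathrm{Sine}_1$. This implies convergence in law, since these functions determine $\mathrm{Sine}_1$.

\begin{lemma}\label{l5}
Let $K\to\infty$ and $g\asymp K$. Consider $O(K^8)$ deterministic points $x_a\in[-2K^8,2K^8]$. Assume that each interval of length $K^{1/2}$ in $[-K^8/2,K^8/2]$ contains $(1+o(1))K^{1/2}$ of them, uniformly. Then the spectrum of $\diag(x_a)+\sqrt g\,W$ converges in law to $\mathrm{Sine}_1$.
\end{lemma}

\begin{proof}
Let $n\asymp K^8$ be the number of points. The theorem applies with $V_0=\diag(x_a/n)$, $t=g/n$, $\eta_1=K^{3/4}/n$ and $\eta_2=n^{-1/4}$. It remains to check that $\rho_t(0)\to1$.

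By subordination \cite{biane}, $\pi\rho_t(0)=\im m_0(w)$, where $w=t\,m_0(w)$ and $n^{-1}\sum_a|x_a/n-w|^{-2}\le1/t$. Cauchy--Schwarz gives $|w|\le\sqrt t$. Also $\im w\ge\eta_1$, since otherwise the last average would be at least $1/(C\eta_1)\gg1/t$. Hence $\im m_0(w)\to\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $g\le2K$ and $K^8\le n\le K^{32}$. Apply Lemma~\ref{l4}(b) to $\mathsf R_{g,n}$, with $n_1=K^8$, $\Xi=\sqrt g$ and $\xi_a=W_{Ja}$. The norm hypothesis follows from the bound $\|\Omega W\Omega\|\prec\|\Omega\|\|\Omega\|_2$ for Gaussian matrix series \cite{tropp}. The same bound gives $\|\Omega_JZ_{JJ}\Omega_J\|\prec K^{-7/2}$, so
\[
s=g\sum_{a\in J}x_a^{-1}+O_\prec(K^{-5/2}).
\]
The signs of the $x_a$ are independent and symmetric. The sum is thus $O_\prec(K^{-4})$, by Hoeffding's inequality. Hence, with overwhelming probability,
\begin{equation}\label{cut}
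\mathsf R_{g,n}\approx\mathsf R_{g,K^8}.
\end{equation}
This also holds if the $x_a$ are $O(n)$ independent uniform points of $[-n,n]$.

Apply (\ref{cut}) along the sequence $K,K^2,K^4,\dots$ The displacements and failure probabilities are summable. This constructs $\RP_g$, and (\ref{cut}) gives convergence in probability along all $n$. It also shows that $\RP_g$ can be matched with the spectrum of $\mathsf R_{g,K^8}$ in the sense of $\approx$, with probability tending to one uniformly in $g\le2K$. Continuity at finite $g$ follows from that of the finite matrix. For $g\to\infty$, take $K=g$ and apply Lemma~\ref{l5} conditionally on the Poisson points.
\end{proof}

\section{Level statistics of MERM}\label{s5}

We now prove Theorem~\ref{t2}. Condition on the cells outside $I$, take $Q=Q(E)$, and define
\[
c_*=E/u,\qquad\nu_*=Np(c_*)/u,\qquad g_*=\tau_Q\,c_*^2\nu_*^2/L .
\]
By Lemma~\ref{l2}, $\nu_*/\nu\to1$ and $g_*/g(E)\to1$ in probability.

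The eigenvalues of $M$ near $E$ are the fixed points of the ordered eigenvalues of $H(x)$. By (\ref{vel}), their signed distances to $E$ are $1+o(1)$ times those of the eigenvalues of $H(E)$. It is therefore enough to study
\begin{equation}
\mathcal A=\nu_*(H(E)-E)=\Lambda+Z,\qquad x_a=\nu_*(uc_a-E),\qquad Z=\nu_*(Y_IQY_I^T-u\,\cc_I).
\end{equation}
Given $I$, the $x_a$ are independent and identically distributed, and they converge to a Poisson process of unit intensity. If $\nu\le L^{1/4}$, then $g=0$ and $\|Z\|\prec\nu^{3/2}L^{-1/2}\le L^{-1/8}$, which proves the theorem. We now assume $\nu\ge L^{1/4}$. Passing to subsequences, we distinguish two cases according to the size of $g(E)$.

In both cases we use a standard form of Lindeberg's theorem. For independent centered vectors $\zeta_\ell\in\mathbb R^d$ whose sum has covariance $\Sigma$, the Wasserstein distance obeys
\begin{equation}\label{clt}
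\mathcal W_1\Big(\sum_\ell\zeta_\ell,\ N(0,a\,\mathrm{Id})\Big)\le C\Big(d\sum_\ell\EE\|\zeta_\ell\|^3\Big)^{1/3}+\big(d\,\|\Sigma-a\|\big)^{1/2}.
\end{equation}
Indeed, Gaussian smoothing of a $1$-Lipschitz function on scale $h$ costs $h\sqrt d$ and bounds its third derivative by $C/h^2$. Replacing the summands one at a time and optimizing $h$ gives the first term. The second compares the two Gaussian laws.

\subsection{Case of moderate coupling}

Let $K=L^\delta$, where $\delta>0$ is small and fixed, and assume $g(E)\le K$. By (\ref{op}), $\|\Omega Z\Omega\|\prec K^{-1/2}$. Apply Lemma~\ref{l4}(b) with
\[
n_1=K^{20},\qquad\xi_a=\sqrt L\,y_a,\qquad\Xi=\nu_*L^{-1/2}Y_JQ,\qquad\Theta=c_*T .
\]
Its hypotheses follow from (\ref{hw}), from $\|\Xi\|^2\prec K$, and from $c_a=c_*+O(K^{20}/\nu)$ on $P$. We get $\mathcal A\approx\Lambda_P+Z_{PP}-s$.

Condition on the set $P$ and on the cells outside it, which fixes $s$. We have $|P|=2n_1+O_\prec(\sqrt{n_1})$. Up to an error $O(n_1^2/\nu)$ in total variation, the $x_a$, $a\in P$, are independent and uniform on $[-n_1,n_1]$.

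We first make the couplings independent of the $x_a$. Let $c_-$ be the lower end of the window of propensities defining $P$. By superposition of Poisson processes, $y_a=y_a^0+y_a^1$, where the two terms have propensities $c_-$ and $c_a-c_-$. Let $Z^0$ be the analogue of $Z_{PP}$ for the rows $y^0_a$. It is independent of the $x_a$.

For independent rows $y,y'$ of propensities $c,c'$, the Poisson moment formulas give
\[
\EE(y^TQy')^2=\frac{cc'\tau_Q}L,\qquad\operatorname{Var}(y^TQy)\le\frac{c\|Q\|^2+2c^2\tau_Q}L .
\]
Hence $\EE(Z_{ab}-Z^0_{ab})^2\prec K^{21}/\nu$. For small $\delta$ we get $\|Z_{PP}-Z^0\|\le K^{-1}$ with probability tending to one.

Next we reveal the rows $y_a^0$ one at a time. Given the earlier rows, $(Z^0_{ab})_{b<a}$ is a sum of $L$ independent centered vectors, one for each space. By Lemma~\ref{l1}, their coordinates are $\prec(K/L)^{1/2}$, and the covariance of the sum is
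\[
\frac{\nu_*^2c_-}{L}\,(y_b^0)^TQTQ\,y^0_{b'}=g_*\delta_{bb'}+O_\prec(K^{21}L^{-1/4}).
\]
Successive applications of (\ref{clt}) couple the off-diagonal part of $Z^0$ with that of $\sqrt{g_*}\,W$. The error is $K^CL^{-1/8}$ in norm, with probability tending to one, where $C$ does not depend on $\delta$. For small $\delta$ it is below $K^{-1}$. The pair $(Z^0,W)$ is independent of the $x_a$.

The diagonal needs no limit theorem. Define $x_a'\in[-n_1,n_1)$ by
\[
x'_a\equiv x_a+Z^0_{aa}-s-\sqrt{g_*}\,W_{aa}\pmod{2n_1}.
\]
Given $(Z^0,W)$, these points are again independent and uniform. The displacements are $\prec K$, so only $O_\prec(K)$ points wrap around, all near $\pm n_1$. Deleting their off-diagonal couplings is a perturbation with $\|\Omega R\Omega\|_2^2\prec K^2/n_1$. By Lemma~\ref{l4}(a) we may do so in both $\Lambda_P+Z^0-s$ and $\diag(x'_a)+\sqrt{g_*}\,W$. The remaining blocks then differ by at most $K^{-1}$ in norm. Therefore
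\[
\mathcal A\approx\diag(x'_a)+\sqrt{g_*}\,W .
\]

Finally, (\ref{cut}) lets us keep only the points with $|x'_a|\le K^8$. They are within $o(1)$ of a unit Poisson process in total variation. So $\mathcal A\approx\mathsf R_{g_*,K^8}$ with probability tending to one. The uniform approximation and the continuity in the proof of Proposition~\ref{p1} give convergence to $\RP_g$, also when $g=\infty$.

\subsection{Case of strong coupling}

Assume now $g(E)>L^\delta$, so that $\nu\ge\sqrt L$. Take a new parameter $K=L^{\delta'}$, with $\delta'$ fixed and sufficiently small in terms of $\delta$ and $\kappa$. Set
\[
\phi=K^{-50},\qquad r=\lfloor K^{101}\rfloor,\qquad n_2=K^{300}.
\]
Let $\mathcal D$ consist of the first $r$ cells with $x_i\ge g_*/\phi$. Since $g_*/\nu\prec L^{-\kappa}$, these \emph{detuned cells} exist, and they satisfy
\[
x_i=g_*/\phi+O(r),\qquad c_i=c_*+O(L^{-\kappa/2}).
\]

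Condition on all other cells. Let $\mu_\beta$ and $w_\beta$ be the eigenvalues and eigenvectors of $\mathcal A$ with $\mathcal D$ removed. Lemma~\ref{l3} applies to this matrix, for every small $\epsilon$. Stieltjes inversion gives $\#\{|\mu_\beta|\le t\}\prec t$ for $t\ge1$. It also shows that, for each fixed $\epsilon>0$, all intervals of length $L^\epsilon$ in $[-n_2,n_2]$ contain $(1+o(1))L^\epsilon$ of the $\mu_\beta$.

In this basis, the detuned cell $i$ is coupled to level $\beta$ by
\[
h_{\beta i}=\nu_*\,w_\beta^TY_{I\setminus\mathcal D}\,Q\,y_i .
\]
We eliminate two blocks from $\mathcal A-z$, for $|z|\le K$.

\emph{Elimination of the levels with $|\mu_\beta|>n_2$.} The inertia of their block does not depend on $z$. Over these levels,
\[
\sum_\beta|\mu_\beta-z|^{-1}\prec1,\qquad\sum_\beta|\mu_\beta-z|^{-2}\prec n_2^{-1}.
\]
By (\ref{hw}), the entries of $\sum_\beta h_{\beta i}h_{\beta i'}/(\mu_\beta-z)$ differ from their conditional means by $O_\prec(g_*n_2^{-1/2})$. These means vanish for $i\ne i'$. For $i=i'$ they are $O_\prec(g_*)$, and they vary with $i$ and $z$ by $O_\prec(g_*n_2^{-1/2})$. Also $Z_{ii'}\prec\sqrt{g_*}$ on $\mathcal D$, and we may assume $g_*\ge r\,n_2$. The $\mathcal D$ block therefore becomes
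\begin{equation}
d\,\mathrm{Id}+\mathcal E(z),\qquad d=(1+o(1))\,g_*/\phi,\qquad\|\mathcal E(z)\|\prec r\,g_*\,n_2^{-1/2}.
\end{equation}
Here $d$ depends neither on $z$ nor on the rows in $\mathcal D$.

\emph{Elimination of the detuned cells.} This block is positive definite. Let $h$ now denote the couplings to the levels with $|\mu_\beta|\le n_2$. They satisfy $h_{\beta i}\prec\sqrt{g_*}$. The remaining Schur complement is
\begin{equation}\label{det}
\diag(\mu_\beta)-z-d^{-1}hh^T+R(z),\qquad R_{\beta\beta'}(z)\prec r^2\phi^2n_2^{-1/2}\le K^{-48}.
\end{equation}

We claim that $h/\sqrt{g_*}$ is close to a standard Gaussian matrix. Its columns are independent. By (\ref{gram}), $V=(\tau_Q/u)H(E)+O_\prec(L^{-\kappa/2})$, also after removal of $\mathcal D$. The $w_\beta$ diagonalize the corresponding block of $H(E)$, with eigenvalues $E+O(n_2/\nu)$. The covariance of a column is thus
\[
\frac{\nu_*^2c_i}{g_*L}\,w_\beta^TVw_{\beta'}=\delta_{\beta\beta'}+O_\prec(L^{-\kappa/2}).
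\]
Each column is a sum of independent contributions from the $L$ spaces. By (\ref{hw}), the scalar product of $f_i^\ell$ with the $\ell$-th block of $Qy_a$ is $\prec L^{-1/2}$. By Cauchy--Schwarz over $a$, each contribution has coordinates $\prec(|I|/L)^{1/2}\prec L^{-\kappa/2}$.

Inequality (\ref{clt}) now couples $h/\sqrt{g_*}$ with a standard Gaussian matrix $X$. The error is $K^CL^{-\kappa/7}$ with probability tending to one, which is negligible for small $\delta'$. Put $\phi'=g_*/d=(1+o(1))\phi$ and
\[
\Lambda'=\diag(\mu_\beta-r\phi'),\qquad Z'=-\phi'(XX^T-r),\qquad g'=r\phi'^2=(1+o(1))K .
\]
Let $\Omega$ be associated with $\Lambda'$. The matrix Bernstein inequality \cite{tropp} gives
\[
\|\Omega Z'\Omega\|\prec\sqrt{g'}\,\|\Omega\|\|\Omega\|_2+\phi'\|\Omega\|_2^2\prec K^{-1/2}.
\]
By Lemma~\ref{l4}(a) we may drop $R(z)$ in (\ref{det}), so $\mathcal A\approx\Lambda'+Z'$.

Apply Lemma~\ref{l4}(b) with $n_1=K^8$, with $\xi_a$ the rows of $X$, and with $\Xi=-\phi'X_J$. Condition (\ref{hyp}) holds because
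\[
\Omega_J\Xi\,\Xi^T\Omega_J=g'\Omega_J^2-\phi'\Omega_JZ'_{JJ}\Omega_J
\]
has trace $\prec K$ and norm $\prec K^{-7}$. We obtain $\mathcal A\approx\Lambda'_P-s+Z'_{PP}$, where $s\prec K$ is independent of $Z'_{PP}$.

The matrix $Z'_{PP}$ is a sum of $r$ independent centered matrices, and it has the covariance of $\sqrt{g'}\,W$. As $|P|\asymp K^8$, inequality (\ref{clt}) bounds the distance between the two by
\[
C\big(|P|^2\,r\,\phi^3|P|^3\big)^{1/3}\le CK^{-3}.
\]
Hence, with probability tending to one,
\[
\mathcal A\approx\Lambda'_P-s+\sqrt{g'}\,W,
\]
with $W$ independent of $\Lambda'_P-s$. The diagonal entries satisfy the counting hypothesis of Lemma~\ref{l5}, because the shifts $r\phi'$ and $s$ are much smaller than $n_2$. The limit is $\mathrm{Sine}_1$. This completes the proof of Theorem~\ref{t2}. \qed

\section{Application and variants of model}\label{s6}

\subsection{Gamma-distributed propensities}

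Take $p(c)=b^ac^{a-1}e^{-bc}/(a-1)!$, where the factorial stands for Euler's function, and keep $\alpha$ fixed. At the energy
\begin{equation}
bE=\tfrac12\log N+a\log\log N+\xi ,
\end{equation}
formula (\ref{nug}) gives
\begin{equation}
g(E)\longrightarrow\frac\tau\alpha\left(\frac{e^{a\tau/\alpha}}{2^a\,(a-1)!}\right)^2e^{-2\xi}.
\end{equation}
The transition thus occupies a window of bounded width in energy. By (\ref{rank}) it takes place at a rank of order $\sqrt N/\log N$. Within the range of Theorem~\ref{t2}, the statistics are Poisson above this window and GOE below it.

For $\frac12<\beta<1$, the eigenvector of rank $N^\beta$ occupies $N^{2\beta-1+o(1)}$ cells. It is fractal, although the level statistics at that rank are GOE. The leading principal components, in contrast, mostly single out individual cells.

The geometry of the fields enters these formulas only through $\tau$. For segments of length $\phi_0\le1/2$ in dimension one, Parseval's identity gives $\tau=\phi_0(2-3\phi_0)/[3(1-\phi_0)^2]$.

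\subsection{Large number of spaces}

If $L\ge N^{1+\epsilon}$, every fixed $E>0$ is admissible for small $\kappa$, and $g(E)\sim\tau E^2p(E)^2N^2/L$. For $L=N^\beta$ with $1<\beta<2$, eigenvectors at such energies occupy $N^{2-\beta+o(1)}$ cells and the statistics are GOE. For $L$ proportional to $N^2$, every fixed positive energy is critical. For $L\gg N^2$ the statistics are Poisson. Adding spaces therefore localizes the eigenvectors, whereas identical cells lead to a semicircle at large $\alpha$ \cite{bm}.

\subsection{Fields of different sizes}

The proofs used only that each field contributes an independent copy of a bounded centered vector $\varphi$ with $\EE\|\varphi\|^2=1$. Both theorems therefore hold when the fields have independent random sizes, shapes or bounded amplitudes, with a law that does not depend on the cell. The parameter $\tau$ is then $\Tr(\EE\varphi\varphi^T)^2$.

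\section{Conclusion}\label{s7}

Individual propensities with an exponential tail give MERM a localized phase, a critical window and a fractal phase with GOE statistics. At all admissible energies where the level density diverges, the local statistics depend on the model only through $g(E)$.

Two parts of the spectrum are not covered. One is the ordinary bulk at fixed $\alpha$, where $j$ is of order $N$ and the resonant cells are no longer a small minority. The other is the limit $E\to0$, which involves cells with very few fields. It would also be interesting to let the positions of the fields, and not only their numbers, be correlated from one space to another.

\end{document}
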